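# Minimax Wasserstein Rates for Distributional Reinforcement Learning without Reward Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study estimation of the return distribution in the $p$-Wasserstein distance when the rewards are arbitrary bounded random variables, possibly deterministic. With $n$ observations per state-action pair, the general guarantee is of order $n^{-1/(2p)}$. For $p>1$, root-$n$ rates have required reward densities, with unspecified dependence on the horizon $H=(1-\gamma)^{-1}$. We show that discounting itself supplies the needed regularity. Suppose the standard deviation $\sigma$ of the return exceeds a large multiple of the mixing time $\tau$. Then the return law satisfies an isoperimetric inequality at all locations and scales, with an exponent loss exponentially small in $\sigma^2/\tau^2$. We deduce that the quantile fixed point estimator has error $\widetilde O(\sigma\sqrt{H/n})\le\widetilde O(H\sqrt{\tau/n})$, the minimax rate for the mean alone. This holds in every finite Wasserstein order for $n$ up to exponential in $\sigma^2/\tau^2$, and in $W_2$ for $n$ up to doubly exponential. For every MDP without transient states and almost every $\gamma$ near one, we obtain the exact root-$n$ rate in $W_2$, and in $W_\infty$ if the rewards take finitely many values. Extending this to every $\gamma$ near one would prove the absolute continuity of the corresponding Bernoulli convolutions.

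## 1 Introduction

The value function summarizes a policy by its mean return, which says little about risk. Distributional reinforcement learning estimates the whole law of the return [2], often through its quantiles [7]. The natural losses are the Wasserstein distances $W_p$, the $L^p$ distances between quantile functions. A larger $p$ gives stronger control of individual quantiles and of the tails.

For $p=1$ the statistical cost is understood. Accuracy $\varepsilon$ takes $\widetilde O(H^3\varepsilon^{-2})$ observations per state-action pair, as for the mean [15, 17]. For $p>1$ these results give only $\widetilde O(H^{2p+1}\varepsilon^{-2p})$. The obstacle is that the return law may have gaps, across which a small error in probability moves a quantile a long way.

Cheng and Zhang [6] obtained root-$n$ rates for the quantile Bellman fixed point beyond $p=1$, and found a transition at $p=2$. They assume that every reward has a continuous density that is positive inside $[0,1]$, and their constants depend on the instance in an unspecified way. This leaves two questions. Is root-$n$ estimation possible for the discrete and deterministic rewards of standard tabular models? And does it cost more than estimating the mean?

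We answer both for mixing chains with a long horizon. Root-$n$ estimation is possible, and up to logarithms it costs no more than the mean. Reward densities alone cannot give such a result: without mixing, the risk can stay above $cHn^{-1/(2p)}$ until $n$ is exponential in $H$, even when all densities lie in $[1/2,3/2]$.

The theoretical difficulty already appears with one state and fair coin rewards. The return law is then a Bernoulli convolution, which is not known to have a density for every $\gamma$ near one. A normal approximation does not help, since its error does not decrease with $n$. We need a lower bound on the mass of every interval, however short and however far in the tail.

### 1.1 Our Contributions

Our first contribution is a non-asymptotic bound with universal constants. Theorem 3.1 controls individual quantiles and all finite Wasserstein orders simultaneously. The MDP enters only through $H$, $\tau$, $\sigma$ and $\log|\mathcal S|$. In the ranges given in Corollary 3.1, the sample complexity is $\widetilde O(\sigma^2H\varepsilon^{-2})\le\widetilde O(\tau H^2\varepsilon^{-2})$.

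Our second contribution is the isoperimetric inequality behind this bound (Theorem 3.2). It also yields exact root-$n$ rates for every recurrent MDP at almost every large discount factor (Theorem 3.3).

Our third contribution is sharpness. Theorem 3.4 matches the leading term in all of $n,H,\tau,\sigma$. Proposition 3.1 shows that neither assumption can be dropped and that the transition at $p=2$ persists for very large $n$. Proposition 3.2 relates the remaining exponent loss to Bernoulli convolutions.

The key step is to compare the return law at two scales. The Bellman equation carries this comparison to all smaller scales, and a martingale argument carries the resulting bound from the center of the law to its tails.

### 1.2 Related Work

**Distributional reinforcement learning.** Zhang et al. [20] proved $n^{-1/(2p)}$ bounds for the model-based estimator, and the optimal $W_1$ rate is due to [15, 17]. The closest works are [5, 6] and their model-free counterpart [4]. They estimate the projected fixed point at every resolution, under density assumptions. We estimate the return distribution itself at a sufficiently fine resolution. For value functions, Wang, Blanchet and Glynn [19] established the complexity $\widetilde\Theta(\tau H^2\varepsilon^{-2})$. Bobkov and Ledoux [3] developed the theory of Wasserstein rates for independent real observations.

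**Discounted sums and Bernoulli convolutions.** The discounted central limit theorem goes back to Gerber [9]. Erdős [8] proved that Bernoulli convolutions are smooth for almost every parameter near one. We use the Erdős–Kahane argument (see [16]) for our almost-everywhere statements. For all parameters near one, [12, 13] give lower bounds on dimension that approach one polynomially in $1/H$. We need bounds in the opposite direction, that is, lower bounds on mass, as studied through local dimensions in [1]. Two further standard tools are the extraction of fair coins from a sum (see [10]) and concentration through exp-concavity (see [18]).

Section 2 gives the setting, Section 3 the results, and Section 4 derives them from four lemmas. Section 5 concludes, and the appendices prove the lemmas.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite, $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. At $(s,a)$, the reward and next state have an arbitrary joint law $Q_{s,a}$ on $[0,1]\times\mathcal S$. Fix a policy $\pi$, put $Q_s=\sum_a\pi(a\mid s)Q_{s,a}$, and let $P$ be the induced transition matrix. A trajectory satisfies $(R_t,S_{t+1})\sim Q_{S_t}$.

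The return from $S_0=s$ is $G(s)=\sum_{t\ge0}\gamma^tR_t\in[0,H]$. We write $\eta^\pi(s)$, $V(s)$, $F_s$, $q_s$ and $\varphi_s$ for its law, mean, CDF, quantile function and characteristic function.

### 2.2 Metrics and Operators

The distance $W_p$ is the $L^p(0,1)$ distance between quantile functions, and $\overline W_p$ is its maximum over states. For a bounded function $g_s(x)$ on $\mathcal S\times\mathbb R$, define
$$(\mathcal Lg)_s(x)=\int g_{s'}\Big(\frac{x-r}{\gamma}\Big)\,Q_s(\mathrm dr,\mathrm ds').$$
This operator preserves order and constants. On CDFs it is the distributional Bellman operator $\mathcal T^\pi$, so $\mathcal LF=F$.

The projection $\Pi_m$ puts mass $1/m$ at each quantile of level $(2i-1)/(2m)$, $1\le i\le m$. We let $\Pi_\infty$ be the identity. The operator $\mathcal T^\pi$ is a $\gamma$-contraction in every $\overline W_p$, and $\Pi_m$ is nonexpansive in $\overline W_\infty$ [2]. Also, $\Pi_m$ changes a CDF by at most $1/(2m)$ at each point.

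### 2.3 Main Assumptions

**Assumption 1 (Mixing).** The integer $\tau\ge1$ satisfies $\max_{s,s'}\mathrm{TV}(P^\tau(s,\cdot),P^\tau(s',\cdot))\le1/2$.

The usual mixing time qualifies, and transient states are allowed.

**Assumption 2 (Long horizon).** With $\sigma^2=\max_s\operatorname{Var}G(s)$, we have $N:=\sigma^2/\tau^2\ge N_0$, where $N_0$ is a sufficiently large universal constant.

These assumptions imply $\sigma^2\le3\tau H$ (Section 4.1). For a fixed mixing MDP whose cumulative reward has asymptotic variance $\varsigma^2>0$, decomposition (8) below gives $\sigma^2\sim\varsigma^2H/2$ as $\gamma\to1$. Thus $N$ grows linearly in $H$, and Assumption 2 holds for all $\gamma$ near one.

**Notation and constants.** The letters $c,C$ denote positive universal constants that may change between occurrences. We put $\bar u=\min\{u,1-u\}$ and
$$\alpha=e^{-c_0N},$$
where $c_0>0$ is a universal constant fixed in Section 4.1.

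## 3 Main Results

### 3.1 The Quantile Fixed Point Estimator

A generative model supplies $n$ independent draws from each $Q_{s,a}$. Replacing each $Q_{s,a}$ by its empirical law gives $\widehat Q_s$, $\widehat{\mathcal L}$ and $\widehat{\mathcal T}^\pi$. As in [5, 6], the estimator $\eta^{(n)}_m$ is the fixed point of $\Pi_m\widehat{\mathcal T}^\pi$. We allow $m=\infty$, and write $\widehat F_s$ and $\widehat q_s$ for its CDF and quantile function.

### 3.2 Mixing MDPs with Arbitrary Rewards

**Theorem 3.1.** There is a universal constant $C_*$ such that the following holds under Assumptions 1 and 2. Fix $\delta\in(0,1)$ and $\beta\in[\alpha,1]$, put
$$\ell=\log\frac{e|\mathcal S|Hn}{\beta\delta},\qquad \zeta=\sqrt{\frac{H\ell^3}{n}},$$
and suppose $n\ge C_*H\ell^3$. With probability at least $1-\delta$, simultaneously for all $n/\beta\le m\le\infty$,
$$\max_s|\widehat q_s(u)-q_s(u)|\le Cn^\alpha\sigma\zeta\sqrt{1+\beta/\bar u}\qquad\text{whenever }\bar u\ge C_*\beta\zeta^2,\tag{1}$$
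and
$$\overline W_p(\eta_m^{(n)},\eta^\pi)\le Cn^\alpha\Big[\sigma\zeta+H(\beta\zeta^2\ell)^{1/p}\Big]\qquad\text{for all }2\le p<\infty.\tag{2}$$

The parameter $\beta$ is the tail level down to which (1) is uniform. Substituting $\beta=H^{-2}$ and $\beta=n^{-p}$ gives the following.

**Corollary 3.1.** In the setting of Theorem 3.1, each statement below holds with probability at least $1-\delta$.

(i) Suppose $2\log H\le c_0N$, and take $\beta=H^{-2}$. For all $m\ge nH^2$,
$$\overline W_2(\eta_m^{(n)},\eta^\pi)\le C\ell^2n^\alpha\,\sigma\sqrt{H/n}.$$

(ii) Suppose $p\ge2$ and $p\log n\le c_0N$, and take $\beta=n^{-p}$. For all $m\ge n^{p+1}$,
$$\overline W_p(\eta_m^{(n)},\eta^\pi)+\max_s\sup_{\bar u\ge n^{-p}}|\widehat q_s(u)-q_s(u)|\le C\ell^{3/2}\sigma\sqrt{H/n}.$$

In (i), $n^\alpha\le e$ for all $n\le\exp(e^{c_0N})$. For a fixed mixing MDP with $\varsigma>0$, the upper limits on $n$ are therefore doubly exponential in $H$ for (i) and exponential in $H$ for (ii).

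### 3.3 Isoperimetry of Return Distributions

The next theorem takes the place of a density assumption.

**Theorem 3.2.** Under Assumptions 1 and 2, each $F_s$ is continuous, and for all $s\in\mathcal S$, $x\in\mathbb R$ and $h>0$,
$$F_s(x+h)-F_s(x-h)\ge c\min\{1,h/\sigma\}^{1+\alpha}\min\{F_s(x),1-F_s(x)\}.\tag{3}$$
Moreover, there is a Lebesgue-null set $\mathcal E\subset(0,1)$, the same for all MDPs, with the following property. For $\gamma\notin\mathcal E$, inequality (3) holds with $\alpha$ replaced by $0$ and with $c>0$ depending on the MDP and $\gamma$.

### 3.4 Exact Root-$n$ Rates for Recurrent MDPs

For almost every large discount factor, recurrence alone suffices. The chain may be periodic or have several classes, and the asymptotic variance may vanish.

**Theorem 3.3.** Suppose every state is recurrent under $P$. There is $\gamma_0<1$, depending only on $(Q,\pi)$, such that for every $\gamma\in(\gamma_0,1)\setminus\mathcal E$,
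$$\mathbb E\sup_{n\le m\le\infty}\overline W_2(\eta^{(n)}_m,\eta^\pi)=O(n^{-1/2}).$$
If every $Q_{s,a}$ has finite support, then also $\mathbb E\,\overline W_\infty(\eta^{(n)}_\infty,\eta^\pi)=O(n^{-1/2})$.

### 3.5 Sharpness of the Wasserstein Rates

By the $W_p$ risk of a family of MDPs we mean $\inf_{\widehat\eta}\sup\mathbb E\,\overline W_p(\widehat\eta,\eta^\pi)$, where the supremum is over the family. The leading term in (2) is already needed to estimate the mean; compare [19].

**Theorem 3.4.** Let $4N_0\tau^2\le\sigma_0^2\le c\tau H$ and $n\ge\tau$. Consider the two-state, one-action MDPs that satisfy Assumptions 1 and 2 with $\sigma_0/2\le\sigma\le2\sigma_0$. For every $p\ge1$, their $W_p$ risk is at least $c\sigma_0\sqrt{H/n}$.

**Proposition 3.1.** Let $1\le p<\infty$ and $H\ge C$.

(a) The three-state MDPs with continuous reward densities between $1/2$ and $3/2$ have $W_p$ risk at least $cHn^{-1/(2p)}$ for $n\le e^{cH}$.

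(b) The two-state MDPs with $\tau=1$ have $W_p$ risk at least $cn^{-1/(2p)}$.

(c) The one-state MDPs satisfying Assumptions 1 and 2 have $W_p$ risk at least $c_\gamma n^{-1/p}$, where $c_\gamma>0$ depends only on $\gamma$.

Parts (a) and (b) show that neither assumption can be dropped. Part (c) shows that (2) must contain a term of order $n^{-1/p}$.

**Proposition 3.2.** Fix $\gamma$. Suppose that for some $p>1$, the one-state MDPs with Bernoulli$(z)$ rewards, $1/4\le z\le3/4$, have $W_p$ risk $O(n^{-1/2})$. Then the unbiased Bernoulli convolution with parameter $\gamma$ is absolutely continuous.

To our knowledge, absolute continuity for all $\gamma$ near one remains open; see [16] and the recent preprint [14]. Removing $\mathcal E$ from Theorem 3.3 would settle it.

## 4 Proof Outlines

### 4.1 Analysis of the Isoperimetric Inequality

Grouping $\tau$ steps shows that $G/\tau$ is the return of a chain with transition matrix $P^\tau$, discount $\gamma^\tau$ and rewards $\tau^{-1}\sum_{t<\tau}\gamma^tR_{k\tau+t}\in[0,1]$. This leaves $N$ and (3) unchanged. The set $\mathcal E$, defined in Appendix B, has the property that $\gamma\notin\mathcal E$ implies $\gamma^k\notin\mathcal E$ for all $k\ge1$.

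**In this subsection and Appendices A.1–A.3 we therefore take $\tau=1$.** Then $\sigma^2=N$, and $\sigma\le H/2$ gives $\gamma\ge1/2$.

The matrix $P$ at least halves the oscillation of any function, so $V$ has oscillation at most $2$. Define
$$D_t=R_t+\gamma V(S_{t+1})-V(S_t),\qquad M_L=\sum_{t<L}\gamma^tD_t,\qquad v(s)=\mathbb E_sD_0^2.$$
Given the past, $D_t$ is centered and lies in an interval of length $3$. Hence $(M_L)$ is a martingale with $M_\infty=G-V(S_0)$, and $|D_t|\le3$ and $v\le3$. In the original units this gives $\sigma^2\le3\tau^2/(1-\gamma^{2\tau})\le3\tau H$, using $\tau\le H/2$.

Let $\mu$ be the stationary law, and put $b_L^2=\mu(v)\sum_{t<L}\gamma^{2t}$ for $L\le\infty$.

**Lemma 4.1.**

(a) We have $|\mathbb E_sM_L^2-b_L^2|\le6$. As $b_L\to\infty$, the law of $M_L/b_L$ tends to $\mathsf N(0,1)$, uniformly over the MDP, $\gamma$, $s$ and $L\le\infty$.

(b) For all integers $j\ge0$, $\mathbb P(|G(s)-V(s)|>3j\sigma)\le4^{-j}$.

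(c) Each $F_s$ is continuous.

The return contains order $N$ independent fair coins of comparable size, which gives the next lemma. Part (a) would fail for undiscounted lattice sums.

**Lemma 4.2.** There is a universal $c_1>0$ such that, for all $s,s'\in\mathcal S$ and $x,\xi\in\mathbb R$:

(a) $|\varphi_s(\xi)|\le e^{-c_1N\xi^2}+e^{-c_1N}$;

(b) $F_{s'}(x+1)\le8F_s(x)+e^{-c_1N}$;

(c) if $\gamma\notin\mathcal E$, then $\varphi_s(\xi)=O(\xi^{-2})$ as $|\xi|\to\infty$.

We fix $c_0=c_1/5$. Part (a) describes the law only down to an exponentially small scale. The Bellman equation extends the description to all scales.

**Lemma 4.3.** If $|x-V(s)|\le\sigma$ and $h>0$, then
$$F_s(x+h)-F_s(x-h)\ge c\min\{1,h/\sigma\}^{1+\alpha}.$$
For $\gamma\notin\mathcal E$, this holds with $\alpha$ replaced by $0$ and with $c>0$ depending on the MDP and $\gamma$.

*Proof of Theorem 3.2.* Fix $s$ and $x$. The remaining return needed at time $t$ to finish at $x$ is
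$$Y_t=\gamma^{-t}\Big(x-\sum_{k<t}\gamma^kR_k\Big)=V(S_t)+\gamma^{-t}\big(x-V(s)-M_t\big).\tag{4}$$
Suppose $x\le V(s)$, and let $\kappa$ be the first $t$ with $V(s)+M_t\le x$. This time is finite on $\{G<x\}$, an event of probability $F_s(x)$.

When $\kappa<\infty$, the overshoot is at most $3\gamma^{\kappa-1}$. Therefore $|Y_\kappa-V(S_\kappa)|\le6\le\sigma$. Given the trajectory up to $\kappa$, the event $|G-x|\le h$ says that a fresh return from $S_\kappa$ lies within $h\gamma^{-\kappa}\ge h$ of $Y_\kappa$. Lemma 4.3 now gives
$$\mathbb P(|G-x|\le h)\ge c\min\{1,h/\sigma\}^{1+\alpha}F_s(x).$$
For $x>V(s)$, the first upcrossing gives the same bound with $1-F_s(x)$. The case $\gamma\notin\mathcal E$ is identical. ∎

We will use (3) in terms of quantiles. Apply it to the interval with endpoints $q_s(u\pm\Delta)$, which has mass $2\Delta$. This yields
$$q_s(u+\Delta)-q_s(u-\Delta)\le C\sigma(\Delta/\bar u)^{1-\alpha},\qquad0<\Delta\le c\bar u.\tag{5}$$

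### 4.2 Analysis under Mixing

We return to general $\tau$. Since $\gamma G\ge G-1$, Lemma 4.2(b) in the original units gives
$$F_{s'}\Big(\frac{x-r}\gamma\Big)\le F_{s'}(x+\tau)\le8F_s(x)+\alpha,\qquad r\in[0,1].\tag{6}$$
So no single observation can greatly inflate a tail probability larger than $\alpha$. This leads to a relative error bound for the CDF.

**Lemma 4.4.** There is a universal $C_1\ge1$ with the following property. In the setting of Theorem 3.1, put
$$E(u)=C_1\big[\zeta\sqrt{\bar u(\bar u+\beta)}+\beta\zeta^2\big].$$
With probability at least $1-\delta$, for all $m\ge n/\beta$ and all $s,x$,
$$\widehat F_s(x-1/n)\le F_s(x)+E(F_s(x)),\qquad\widehat F_s(x+1/n)\ge F_s(x)-E(F_s(x)).$$

*Proof of Theorem 3.1.* Work on this event. Let $\bar u\ge C_*\beta\zeta^2$, and put $w=\zeta\sqrt{1+\beta/\bar u}$ and $\Delta=4C_1w\bar u$. Then $1/n\le w^2\le2/C_*$.

For $C_*$ large, (5) applies and $E(u\pm\Delta)\le3C_1w\bar u<\Delta$. Lemma 4.4 at $x=q_s(u\pm\Delta)$ gives
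$$q_s(u-\Delta)-1/n\le\widehat q_s(u)\le q_s(u+\Delta)+1/n.\tag{7}$$
By (5), the error is at most $C\sigma w^{1-\alpha}+1/n\le Cn^\alpha\sigma w$. This proves (1).

For (2), integrate the $p$-th power of the error over three ranges.

- The levels with $\bar u<C_*\beta\zeta^2$ contribute at most $2C_*\beta\zeta^2H^p$.
- For $C_*\beta\zeta^2\le\bar u<\beta$, we have $w^p\le w^2\le2\beta\zeta^2/\bar u$, whose integral is at most $4\beta\zeta^2\ell$.
- For $\bar u\ge\beta$, we have $w\le2\zeta$.

Since $\sigma\le H$, inequality (2) follows. ∎

### 4.3 Analysis under Recurrence

*Proof of Theorem 3.3.* We first show that each $\eta^\pi(s)$ is either a point mass, or is continuous and satisfies (3) with exponent one and instance-dependent constants.

Restrict the chain to the class of $s$, on which it is irreducible. Solving the Poisson equation gives $R_t=\bar r+g(S_t)-g(S_{t+1})+\widetilde D_t$, where the $\widetilde D_t$ are bounded martingale differences that do not depend on $\gamma$. Thus
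$$G(s)=\bar rH+g(s)-(1-\gamma)\sum_t\gamma^tg(S_{t+1})+\sum_t\gamma^t\widetilde D_t.\tag{8}$$
The middle two terms are bounded uniformly in $\gamma$. If $\widetilde D_0$ has positive variance at some state of the class, recurrence gives $\operatorname{Var}G(s)\to\infty$ as $\gamma\to1$.

Otherwise, $G(s)$ is a constant minus $1-\gamma$ times the return with rewards $g(S_{t+1})$, and we repeat the argument for that return. If this never stops, then $\operatorname{Var}G(s)=O((1-\gamma)^j)$ for every $j$. The variance is a rational function of $\gamma$, because the first two moments solve linear systems with polynomial coefficients. It must then vanish identically.

So unless $G(s)$ is deterministic, it is an affine image of a return on the same chain with rewards in $[0,1]$ and variance tending to infinity. Let $k$ be the period. Group $k$ steps as in Section 4.1 and restrict to the cyclic class of $s$. The resulting transition matrix is irreducible, aperiodic and independent of $\gamma$. Assumptions 1 and 2 therefore hold for $\gamma$ near one, and Theorem 3.2 proves the claim.

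By contraction,
$$\overline W_p(\eta_\infty^{(n)},\eta^\pi)\le H\,\overline W_p(\widehat{\mathcal T}^\pi\eta^\pi,\eta^\pi).$$
It remains to bound this one-step error. It vanishes almost surely at states with deterministic return, so consider any other state.

*The case $p=2$.* Let $f$ be the density of the absolutely continuous part of $\eta^\pi(s)$. Letting $h\downarrow0$ in (3) bounds $f$ below by a multiple of $\min\{F_s,1-F_s\}$ almost everywhere. Hence $J_2=\int F_s(1-F_s)/f$ is finite, with $0/0=0$. By [3, Theorem 5.1], the empirical law $\nu_n$ of $n$ independent draws from $\eta^\pi(s)$ satisfies
$$\mathbb EW_2^2(\nu_n,\eta^\pi(s))\le2J_2/(n+1).$$

Such draws can be built from the data. For each $i\le n$, draw an action from $\pi(\cdot\mid s)$, take its $i$-th observation $(r,s')$, and form $r+\gamma G'$ with a fresh $G'\sim\eta^\pi(s')$. Given the data, $\nu_n$ has mean $[\widehat{\mathcal T}^\pi\eta^\pi](s)$. Convexity of $W_2^2$ then gives the result for $m=\infty$.

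For finite $m$, the projection moves a law on $[0,H]$ by at most $H/(2m)$ in $W_1$. So $\overline W_1(\eta_m^{(n)},\eta_\infty^{(n)})\le H^2/(2m)$, and the squared $\overline W_2$ distance is at most $H^3/(2m)$.

*The case $p=\infty$.* We use the relative deviation argument of [6]. Let $r_n$ be the maximum of $|\widehat Q_s(z)/Q_s(z)-1|$ over all states and atoms $z$. Then $\mathbb Er_n=O(n^{-1/2})$ and
$$|\widehat{\mathcal L}F-F|\le r_n\min\{F,1-F\}.$$
For small $r_n>0$, the $u$-quantile of $[\widehat{\mathcal T}^\pi\eta^\pi](s)$ thus lies between $q_s(u-3r_n\bar u)$ and $q_s(u+3r_n\bar u)$. By (5) with exponent one, the one-step error is $O(r_n)$ uniformly in $u$. For larger $r_n$, use the bound $H$. ∎

### 4.4 Analysis of Sharpness

We use Le Cam's two-point bound. If the sample laws of two MDPs are within total variation $1/2$, the risk is at least a quarter of the distance between their targets.

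*Proof of Theorem 3.4.* Take states $\{0,1\}$ and rewards $R_t=aS_t$. With probability $1/\tau$ the next state is Bernoulli$(z)$, and otherwise the state is unchanged. Assumption 1 holds.

Put $\omega=1-1/\tau$. The hypotheses give $H\ge2\tau$, so $1/\tau\le1-\gamma\omega\le2/\tau$. From stationarity, the return has variance
$$a^2z(1-z)\frac{1+\gamma\omega}{(1-\gamma^2)(1-\gamma\omega)}.$$
Choose $a\asymp\sigma_0/\sqrt{\tau H}$ so that this equals $\sigma_0^2$ at $z=1/2$. The hypothesis $\sigma_0^2\le c\tau H$ ensures $a\le1$. Coupling at the first resampling shows that the initial law affects the standard deviation by at most $2\tau$. Hence $\sigma\in[\sigma_0/2,2\sigma_0]$ for all $z\in[1/2,3/4]$.

Compare $z=1/2$ with $z=1/2+\sqrt{\tau/n}/8$. The Kullback–Leibler divergence of the samples is at most $1/8$. Since $V(0)=az[H-(1-\gamma\omega)^{-1}]$, the means differ by at least $caH\sqrt{\tau/n}\ge c\sigma_0\sqrt{H/n}$. Every $W_p$ dominates this difference. ∎

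*Proof of Proposition 3.1.* In (a) and (b), compare $z=1/2$ with $z=1/2+1/(4\sqrt n)$.

(a) An initial state with uniform reward moves to absorbing states $s_+,s_-$ with probabilities $z,1-z$. Their reward densities are $1\pm(r-1/2)$, so the two branches have mean returns $H/2\pm\gamma H/12$. By Hoeffding's inequality, the CDF at the initial state is within $e^{-cH}$ of $1-z$ whenever $|x-H/2|\le\gamma H/24$. The two quantile functions therefore differ by at least $\gamma H/12$ on a set of measure at least $1/(4\sqrt n)-2e^{-cH}$.

(b) Take one Bernoulli$(z)$ reward followed by absorption with zero reward.

(c) Compare rewards uniform on $\{1/2,1\}$ with the same law mixed with an atom of mass $1/(2n)$ at zero. Both have $\sigma^2\ge H/64$. Choose $k$ with $\gamma^{k+1}H\le1/2$. Under the first law, $G\ge H/2$. Under the second, the event $\{R_0=0,\ R_1=\dots=R_k=1/2\}$ has probability at least $4^{-k}/(2n)$ and forces $G\le H/2-1/4$. ∎

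*Proof of Proposition 3.2.* We may assume $p<\infty$. Let $t=1/(4\sqrt n)$, and let $X\le X_t$ be the quantile coupling of the returns for $z=1/2$ and $z=1/2+t$. Write $F,F^t$ for their CDFs. Le Cam's bound gives $\|X_t-X\|_p=O(t)$.

Changing only the law of the first reward shows that $F-F^t\ge tk$, where $k(x)=F(x/\gamma)-F((x-1)/\gamma)$ is a probability density.

Suppose the law of $X$ is singular. Then some compact set $K$ has $\mathbb P(X\in K)=0$ and $\int_Kk\ge1/2$. Hölder's inequality gives
$$\frac t2\le\mathbb E\,\mathrm{Leb}\big(K\cap[X,X_t)\big)\le\|X_t-X\|_p\;\mathbb P\big(X_t-X\ge\operatorname{dist}(X,K)\big)^{1-1/p}=o(t),$$
a contradiction. By the Jessen–Wintner theorem, a Bernoulli convolution is either singular or absolutely continuous [16]. ∎

## 5 Conclusions

In this paper, we have shown that mixing and a long horizon can replace reward densities in distributional policy evaluation. In the ranges of Corollary 3.1, the quantile fixed point estimator learns the return distribution at the minimax cost of its mean, up to logarithms. For recurrent MDPs, the exact root-$n$ rate holds at almost every large discount factor.

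The results have limits. We have not computed $N_0$ or $c_0$, nor optimized the logarithms or the number of atoms. The constants in Theorem 3.3 depend on the instance, so the sharp horizon dependence in $W_\infty$ is left open.

## A Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.1

(a) The predictable variation of $M_L$ is $\Gamma=\sum_{t<L}\gamma^{2t}v(S_t)$. Since $|P^tv-\mu(v)|\le3\cdot2^{-t}$, its mean is within $6$ of $b_L^2$. Also,
$$|\operatorname{Cov}(v(S_t),v(S_{t+k}))|\le3\cdot2^{-k}\,\mathbb Ev(S_t),$$
so $\operatorname{Var}\Gamma\le12\,\mathbb E\Gamma$.

Along any sequence of instances with $b_L\to\infty$, the increments of $M_L/b_L$ tend uniformly to zero, and $\Gamma/b_L^2\to1$ in probability. These two conditions give convergence to $\mathsf N(0,1)$ by the martingale central limit theorem [11, Chapter 3]. For $L=\infty$, first truncate at a sufficiently large time. As the sequence is arbitrary, the convergence is uniform.

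(b) When $|M_t|$ first exceeds $3j\sigma$, it is at most $3j\sigma+3\le(3j+1)\sigma$. The rest of the martingale has conditional variance at most $\sigma^2$. By the maximal inequality, it moves a further $2\sigma$ with conditional probability at most $1/4$. Induct on $j$.

(c) The function $a_s(x)=\mathbb P(G(s)=x)$ satisfies $\mathcal La=a$. If it is nonzero, it attains a positive maximum at some $(s,x)$. Then $a_{S_t}(Y_t)$ equals this maximum almost surely for every $t$, with $Y_t$ as in (4). Hence $Y_t\in[0,H]$ for all $t$, which forces $G(s)=x$ almost surely. But (a) gives $\operatorname{Var}G(s)\ge N-12>0$. ∎

### A.2 Proof of Lemma 4.2

**Extracting fair coins.** Let $b\ge16$ be a large universal constant, chosen before $N_0$. Let $L$ be the least integer with $b_L\ge b$, and put $\theta=\gamma^L$. Then
$$b^2\le b_L^2\le b^2+3,\qquad L\ge b^2/3,\qquad1-\theta^2=b_L^2/b_\infty^2\le C/N.$$

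Put $Z_k=S_{kL}$ and $X_k=\sum_{t<L}\gamma^tR_{kL+t}$. Given the sequence $(Z_k)$, the blocks of the trajectory are independent, and the law of block $k$ depends only on $(Z_k,Z_{k+1})$. Draw a conditionally independent copy of each block, with reward $X_k'$, and put $A_k=|X_k-X_k'|$. By exchangeability,
$$G\overset d=\sum_{k\ge0}\theta^k\big(\min\{X_k,X_k'\}+A_kB_k\big),\tag{9}$$
where the $B_k\in\{0,1\}$ are independent fair coins, independent of everything else.

We claim that for large $b$,
$$\mathbb P_s(b/2\le A_0\le3b)\ge1/2\qquad\text{for all }s.\tag{10}$$
The two copies have the same endpoints, so $X_0-X_0'=M_L-M_L'$. Let $j=\lceil\sqrt b\rceil$, and note that $|M_L-M_{L-j}|\le3j$. By mixing, the law of $(M_{L-j},Z_1)$ is within total variation $2^{-j}$ of the product of its marginals. Hence the law of $(M_{L-j},M'_{L-j})$ is within $2^{1-j}$ of that of an independent pair.

By Lemma 4.1(a), $(X_0-X_0')/b$ therefore tends to $\mathsf N(0,2)$ uniformly as $b\to\infty$. This limit gives probability more than $0.6$ to $\{1/2<|x|<3\}$, which proves (10).

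Let $J\ge cN$ be the number of $k$ with $\theta^k\ge1/2$. Let $\mathcal K$ be the set of those $k$ that also satisfy $b/2\le A_k\le3b$. By (10) and the Markov property, $|\mathcal K|$ stochastically dominates a binomial $(J,1/2)$ variable. Thus
$$\mathbb P(|\mathcal K|<J/4)\le e^{-J/8}.$$
Each coin indexed by $\mathcal K$ has coefficient $\theta^kA_k\in[b/4,3b]$.

**Part (a).** Averaging over the coins in (9) gives
$$|\varphi_s(\xi)|\le\mathbb E\prod_k|\cos(\theta^kA_k\xi/2)|.\tag{11}$$
For $|\xi|\le1/b$, use $\cos y\le e^{-y^2/2}$ on $[0,3/2]$. The right side is then at most $e^{-Jb^2\xi^2/512}+e^{-J/8}$.

For larger frequencies, the Bellman equation $\varphi_s(\xi)=\mathbb E_s[e^{i\xi R_0}\varphi_{S_1}(\gamma\xi)]$ gives
$$\max_s|\varphi_s(\xi)|\le\max_s|\varphi_s(\gamma\xi)|.$$
Iterate until the modulus of the frequency lies in $[1/(2b),1/b]$. The bound there is $2e^{-J/2048}$.

**Part (b).** Condition on everything in (9) except the coins indexed by $\mathcal K$, and suppose $k:=|\mathcal K|\ge J/4$. Let $\Omega_0$ be the set of coin vectors for which the sum (9) is at most $x$. Let $\Omega_1$ be the set of those with at least $k/4$ ones for which it is at most $x+4$.

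Turning a one into a zero lowers the sum by at least $4$. So each point of $\Omega_1$ has at least $k/4$ neighbors in $\Omega_0$. Each point has $k$ neighbors in all, so $|\Omega_1|\le4|\Omega_0|$. Fewer than $k/4$ ones occur with probability at most $e^{-k/8}$. Therefore
$$F_s(x+4)\le4F_s(x)+\beta_0,\qquad\beta_0=2e^{-J/32}.\tag{12}$$

Put $F^*=\max_sF_s$. Couple trajectories from $s$ and $s'$ step by step, so that they meet with conditional probability at least $1/2$ at each step and agree afterwards. If they have met by time $3$, their returns differ by at most $3$. The opposite event has probability at most $1/8$. On it we use $G(s')\ge G''-3$, where $G''$ is the return of the second trajectory restarted at time $3$. With (12), this gives
$$F_{s'}(x)\le F_s(x+3)+\tfrac18F^*(x+3)\le F_s(x+3)+\tfrac12F^*(x)+\tfrac18\beta_0.$$
Hence $F^*(x+1)\le2F_s(x+4)+\beta_0/4\le8F_s(x)+3\beta_0$.

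**Part (c).** Let $\delta_0$ be the constant of Lemma B.1, and take $b$ large enough that $2^{-L}\le\delta_0/8$.

In (11), keep only a finite set $I$ of odd indices, and use $|\cos y|\le1-\frac12\sin^2y$. Given $Z_{k-1}$ and all blocks before it, the law of $Z_k$ is within $2^{-L}$ of $\mu$. Successive conditioning yields
$$|\varphi_s(\xi)|\le\exp\Big(\sum_{k\in I}\Big[2^{-L}-\tfrac12\mathbb E_\mu\sin^2(\theta^kA_0\xi/2)\Big]\Big).$$

Choose an integer $j$ with $\vartheta=\theta^{-2j}\in[2,4]$. Then $j\ge cN$, and $\vartheta\notin\mathcal E_0$ because $\gamma\notin\mathcal E$. For large $|\xi|$, choose $l$ with $b|\xi|\vartheta^{-l}\in[16\pi,64\pi]$. Let $I$ consist of the numbers
$$k=2a+1+2j(l-i),\qquad0\le a<j,\quad1\le i\le l.$$
On the event in (10), we have $\theta^kA_0|\xi|/2=\pi t_a\vartheta^i$, where $t_a\in[1,96]$ does not depend on $i$. For large $|\xi|$, Lemma B.1 gives
$$|\varphi_s(\xi)|\le e^{jl(2^{-L}-\delta_0/4)}\le e^{-jl\delta_0/8}\le16^{-l}.$$
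The last step holds once $N_0$ is large. Since $4^l\ge b|\xi|/(64\pi)$, this is $O(\xi^{-2})$. ∎

### A.3 Proof of Lemma 4.3

Let $K_y(x)=y/[\pi(x^2+y^2)]$ be the Poisson kernel. Define
$$f_s(x,y)=\mathbb EK_y(x-G(s))>0,\qquad\dot f_s(x,y)=y\,\partial_yf_s(x,y),\qquad\rho=e^{-c_1N/2}.$$
Since $|y\,\partial_yK_y|\le K_y$, we have $|\dot f|\le f$. The Fourier transform of $K_y$ is $e^{-y|\xi|}$, so Lemma 4.2(a) gives
$$|\dot f_s(x,y)|\le\frac y{2\pi}\int|\xi|e^{-y|\xi|}|\varphi_s(\xi)|\,\mathrm d\xi\le C\Big(\frac y{\sigma^2}+\frac{\rho^2}y\Big).\tag{13}$$

**Step 1: comparing two scales.** We show that
$$|\dot f_s(x,y)|\le C\sqrt\rho\,f_s(x,y/\rho)\qquad\text{for all }s\in\mathcal S,\ x\in\mathbb R,\ 0<y\le\rho\sigma.\tag{14}$$

First let $\rho\sigma/2\le y\le\rho\sigma$, and put $z=|x-V(s)|/\sigma$. Chebyshev's inequality gives
$$f_s(x,y/\rho)\ge\frac c{\sigma(1+z^2)}.$$
If $z\le\rho^{-1/4}$, then (14) follows from (13), whose right side is at most $C\rho/\sigma$. If $z>\rho^{-1/4}$, Lemma 4.1(b) gives
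$$|\dot f_s(x,y)|\le f_s(x,y)\le\frac{4y}{\pi z^2\sigma^2}+\frac{\mathbb P(|G(s)-V(s)|>z\sigma/2)}{\pi y}\le\frac{C\rho}{\sigma z^2}+\frac C{\rho\sigma z^8}\le\frac{C\sqrt\rho}{\sigma z^2}.$$
So (14) holds in this range of $y$.

The Bellman equation gives
$$f(\cdot,\gamma y)=\gamma^{-1}\mathcal Lf(\cdot,y),\qquad\dot f(\cdot,\gamma y)=\gamma^{-1}\mathcal L\dot f(\cdot,y).$$
As $\mathcal L$ preserves order, (14) at scale $y$ implies (14) at scale $\gamma y$ with the same constant. Since $\gamma\ge1/2$, this covers all $y\le\rho\sigma$.

**Step 2: a delay inequality.** Fix $s$ and $x$ with $|x-V(s)|\le\sigma$. Put $U(t)=\sigma f_s(x,\sigma e^{-t})$ and $d=\log(1/\rho)$. By (13) and (14), there is a universal $C_2$ such that
$$|U'(t)|\le C_2e^{-t}\quad(0\le t\le d),\qquad|U'(t)|\le C_2\sqrt\rho\,U(t-d)\quad(t\ge d).\tag{15}$$

The standard normal density exceeds $0.24$ on $[-1,1]$. Choose a universal $t_0$ such that $C_2e^{-t_0}\le0.01$ and the convolution of this density with $K_{e^{-t_0}}$ exceeds $0.22$ on $[-1,1]$. For $N_0$ large, we have $d>t_0$, and Lemma 4.1(a) gives $U(t_0)\ge0.2$. By (15),
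$$U\ge0.19\quad\text{and}\quad|U'|\le U/10\qquad\text{on }[t_0,d].$$
Also $U\le1/\pi+C_2$ on $[0,d]$. Hence $U\le C_3U(d)$ on $[0,d]$ for a universal $C_3\ge1$.

Put $\alpha_1=2C_2C_3\sqrt\rho$. For $N_0$ large, $\alpha_1\le\alpha\le1/10$ and $e^{\alpha_1d}<2$. We claim that $U(t-d)<2C_3U(t)$ for all $t\ge d$.

This holds at $t=d$. If it first fails at $t_1$, then (15) gives $|(\log U)'|\le\alpha_1$ on $[d,t_1]$. Consequently,
$$U(t_1-d)\le C_3U(\max\{d,t_1-d\})\le C_3e^{\alpha_1d}U(t_1)<2C_3U(t_1),$$
a contradiction. Thus $|(\log U)'|\le\alpha$ on $[d,\infty)$, and
$$U(t)\ge0.19\,e^{-\alpha t},\qquad|(\log U)'(t)|\le1/10\qquad(t\ge t_0).\tag{16}$$

If $\gamma\notin\mathcal E$, then Lemma 4.2(c) and the integral in (13) give $|\dot f|=O(y\log(1/y))$ as $y\to0$, uniformly in $s$ and $x$. So $|U'(t)|=O(e^{-t/2})$. By (16), $|(\log U)'(t)|=O(e^{-2t/5})$, which is integrable. Hence $U$ is bounded below on $[t_0,\infty)$ by a positive constant, uniformly in the admissible $s$ and $x$.

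**Step 3: passing to intervals.** Let $y=\sigma e^{-t}$ with $t\ge t_0+\log2$. By (16), $f_s(x,2y)\le\frac98f_s(x,y)$. Direct calculation shows that
$$K_y-\tfrac45K_{2y}\le(\pi y)^{-1}\mathbf 1_{[-2y,2y]}.$$
Therefore
$$F_s(x+2y)-F_s(x-2y)\ge\frac{\pi y}{10}f_s(x,y)=\frac\pi{10}e^{-t}U(t).$$
Together with Step 2, this proves both assertions for $h\le\sigma e^{-t_0}$. Larger $h$ follow by monotonicity. ∎

### A.4 Proof of Lemma 4.4

**One step.** On $[0,1]$, define
$$g(u)=u\log\frac{1+\beta}{u+\beta}.$$
Then $0\le g(u)\le\ell u$, $|g'|\le\ell$ and $g''(u)\le-1/(u+\beta)$.

For $0<\lambda\le1/2$, put $\psi_\pm(u)=\pm u+\lambda g(u)/\ell$. Each function $\psi=\psi_\pm$ is monotone and satisfies
$$|\psi'|\le\frac32,\qquad\psi''(u)\le-\frac\lambda{\ell(u+\beta)}.$$

Fix $s$ and $x$, and write $u=F_s(x)$. Let $\Xi=F_{S'}((x-R)/\gamma)$ with $(R,S')\sim Q_s$. Then $\mathbb E\,\Xi=u$, and (6) gives $\Xi+\beta\le8(u+\beta)$.

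Set $\nu=\lambda/[18\ell(u+\beta)]$. On an interval containing the range of $\Xi$ we have $\nu(\psi')^2+\psi''\le0$, so $e^{\nu\psi}$ is concave there. Hence $\mathbb Ee^{\nu\psi(\Xi)}\le e^{\nu\psi(u)}$. Jensen's inequality over actions and independence over observations give
$$\mathbb E\exp\big\{n\nu\,(\widehat{\mathcal L}\psi(F))_s(x)\big\}\le e^{n\nu\psi(u)}.$$
Outside an event of probability $e^{-4\ell}$, it follows that
$$(\widehat{\mathcal L}\psi(F))_s(x)\le\psi(u)+\frac{72\ell^2(u+\beta)}{\lambda n}.$$

Take a union bound over both signs, all states, all $\lambda\in\{2^{-1},\dots,2^{-n}\}$, and the points $q_s(i/k)$ with $k=\lceil n/\beta\rceil$ and $0<i<k$. The failure probability is at most $\delta/2$. The inequality is trivial at $x=\pm\infty$. Its left side is monotone in $x$, and $F_s$ changes by at most $\beta/n$ between consecutive points. Hence, for all $s$ and $x$,
$$\widehat{\mathcal L}\psi_\pm(F)\le\psi_\pm(F)+a(F+\beta),\qquad a=\frac{C\ell^2}{\lambda n}.\tag{17}$$

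**Iteration.** Put $\chi_\pm=F\pm\lambda g(F)/\ell+\beta$. Then
$$\tfrac12(F+\beta)\le\chi_-\le F+\beta\le\chi_+\le\tfrac32(F+\beta).$$
So (17) gives $\widehat{\mathcal L}\chi_+\le(1+2a)\chi_+$ and $\widehat{\mathcal L}\chi_-\ge(1-2a)\chi_-$.

Let $T=\lceil H\ell\rceil$. For $\lambda\ge\zeta/2$ and $C_*$ large, we have $aT\le C\zeta^2/\lambda\le1/2$. Iterating $T$ times gives
$$|\widehat{\mathcal L}^TF-F|\le\lambda F+\frac{C\zeta^2(F+\beta)}\lambda.$$
At each $(s,x)$, take the largest dyadic $\lambda\le\min\{1/2,\zeta\sqrt{1+\beta/F}\}$. Then
$$|\widehat{\mathcal L}^TF-F|\le C\big[\zeta\sqrt{F(F+\beta)}+\beta\zeta^2\big].\tag{18}$$
Replacing every reward $r$ by $1-r$ preserves $\tau$ and $\sigma$ and replaces $G$ by $H-G$. Outside another event of probability $\delta/2$, inequality (18) therefore also holds with $1-F$ in place of $F$ on the right.

**The fixed point.** Since $\eta_m^{(n)}=\Pi_m\widehat{\mathcal T}^\pi\eta_m^{(n)}$, we have $|\widehat F-\widehat{\mathcal L}\widehat F|\le1/(2m)$. For $m\ge n/\beta$, this gives
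$$|\widehat F-\widehat{\mathcal L}^T\widehat F|\le T/(2m)\le\beta\zeta^2.$$
All the laws are supported on $[0,H]$, so $F_s(x-H)\le\widehat F_s(x)\le F_s(x+H)$. Applying $\widehat{\mathcal L}^T$ shrinks this shift to $\gamma^TH\le1/n$. Hence
$$\widehat F_s(x-1/n)-\beta\zeta^2\le(\widehat{\mathcal L}^TF)_s(x)\le\widehat F_s(x+1/n)+\beta\zeta^2.$$
Combining this with (18) and its reflected version proves the lemma. ∎

## B Technical Lemma for Appendix A.2

The following is a form of the Erdős–Kahane lemma [8, 16]. We include its proof for completeness.

**Lemma B.1.** There are $\delta_0>0$ and a null set $\mathcal E_0\subset[2,4]$ such that, for every $\vartheta\in[2,4]\setminus\mathcal E_0$ and all sufficiently large $l$,
$$\inf_{1\le t\le96}\ \sum_{i=1}^l\sin^2(\pi t\vartheta^i)\ge\delta_0l.$$

*Proof.* Write $t\vartheta^i=k_i+e_i$, with $k_i$ an integer and $|e_i|\le1/2$. Expanding $k_{i+1}^2-k_ik_{i+2}$ gives
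$$|k_{i+2}-k_{i+1}^2/k_i|\le35\max\{|e_i|,|e_{i+1}|,|e_{i+2}|\}.$$
Given $k_i$ and $k_{i+1}$, there are thus at most $36$ choices for $k_{i+2}$. There is only one if all three errors are below $1/70$.

If the sum is less than $\delta_0l$, then at most $1225\,\delta_0l$ errors have modulus at least $1/70$. The pair $(k_1,k_2)$ takes boundedly many values. For small $\delta_0$, the number of possible sequences $(k_1,\dots,k_l)$ is therefore at most
$$C\sum_{j\le3675\,\delta_0l}\binom lj36^j\le C2^{l/2}.$$
Each sequence confines $\vartheta$ to within $C2^{-l}$ of $k_l/k_{l-1}$. So the set of $\vartheta$ for which the inequality fails at length $l$ has measure at most $C2^{-l/2}$. The Borel–Cantelli lemma finishes the proof. ∎

Finally, define
$$\mathcal E=\{\gamma\in(0,1):\gamma^{-i}\in\mathcal E_0\text{ for some integer }i\ge1\}.$$
This set is null, and $\gamma\notin\mathcal E$ implies $\gamma^k\notin\mathcal E$ for every integer $k\ge1$.
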